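\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\homega}{\widehat{\omega}}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\re}{Re}

\title{Sharp Uniform Concentration for the Spectra of Principal Submatrices of Rotationally Invariant Matrices and the Markov--Krein Correspondence}
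\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujie and Hasebe showed that the difference between the spectra of a unitarily invariant hermitian matrix and of its principal submatrix of corank one converges in moments to a Rayleigh measure, assuming that all spectral moments are bounded and converge. We prove a two-sided estimate for every size $N$, every corank $1\le k<N$ and every spectrum. Given the spectrum, with empirical variance $\sigma^2$, the uniform distance between the associated Kerov diagram and its Markov--Krein prediction has $L^2$ norm between $\eps$ and $5\eps$, where $\eps^2=k(N-k)\sigma^2/(N^2-1)$. Analogous estimates hold in $L^p$, $p\ge2$, and for $\beta$-corners processes, with constants depending only on $\beta>0$. In the unitary case we also give a necessary and sufficient condition for the normalized error to be uniformly approximated by a Brownian motion with an explicit time change. The proofs use positive association, a convex order between eigenvalues and zeros of derivatives, and a second moment bound for characteristic polynomials.
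\end{abstract}

\section{Introduction}

A probability measure $\m$ on $\R$ and its Rayleigh measure $\tau$, which may be only a Schwartz distribution, determine each other through the Markov--Krein correspondence
\begin{equation}\label{eq:MK}
G_\m(z):=\int_\R\frac{d\m(t)}{z-t}=\exp\left[-\int_\R\log(z-t)\,d\tau(t)\right],\qquad z\in\C\setminus\R;
\end{equation}
see \cite{Ker98}. Following Kerov, one draws $\tau$ as the diagram $x\mapsto\int|x-t|\,d\tau(t)$. The eigenvalues of a hermitian matrix, counted positively, and those of a principal submatrix of corank one, counted negatively, form a Rayleigh measure. For Wigner and Wishart matrices the limit shapes of the diagrams were found in \cite{Ker93,Buf}. Fluctuations were computed by Erd\H os and Schr\"oder \cite{ES} and Sodin \cite{Sod} for Wigner matrices, and by Gorin and Zhang \cite{GZ} for $\beta$-Jacobi ensembles.

General unitarily invariant matrices were treated by Fujie and Hasebe \cite[Theorem 1.1]{FH21}. They assume that the even moments of the empirical eigenvalue distribution are bounded in expectation, and that all its moments converge in probability to those of a measure $\m$. They conclude that each moment of the random Rayleigh measure converges in $L^2$ to that of $\tau$. Related almost sure and multivariate statements, also about limits of moments, were later obtained by C\'ebron, Dahlqvist and Gabriel \cite{CDG} and by Fujie and Hasebe \cite{FH23}.

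The aim of this paper is to determine the size of the error in this approximation up to a constant factor. We do so in the uniform norm, with no assumption on the spectrum, and for any number of deleted rows.

By conditioning, it is enough to consider $X_N=U\diag(\Lambda)U^*$, where $U$ is Haar distributed and $\Lambda=(\lambda_1\le\dots\le\lambda_N)$ is deterministic. Put
\[
P(z)=\prod_{i=1}^N(z-\lambda_i),\qquad \m_N=\frac1N\sum_{i=1}^N\delta_{\lambda_i},\qquad \sigma^2=\Var(\m_N).
\]
Let $1\le k\le N-1$ and $n=N-k$, and let $\tl_1\le\dots\le\tl_n$ be the eigenvalues of the upper left $n\times n$ block of $X_N$. The orthogonal, unitary and symplectic groups correspond to $\beta=1,2,4$. For general $\beta>0$ the $\tl_j$ are defined by the $\beta$-corners process, recalled in Section \ref{sec:corners}. Let $\eta_1\le\dots\le\eta_n$ be the zeros of the derivative $P^{(k)}$, and set
\[
\htau_{N,k}=\sum_{i=1}^N\delta_{\lambda_i}-\sum_{j=1}^n\delta_{\tl_j},\qquad
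\tau_{N,k}=\sum_{i=1}^N\delta_{\lambda_i}-\sum_{j=1}^n\delta_{\eta_j}.
\]
Since $G_{\m_N}=P'/(NP)$, the measure $\tau_{N,1}$ is the Rayleigh measure of $\m_N$. More generally, $\tau_{N,k}$ is the sum of the Rayleigh measures of the zero distributions of $P,P',\dots,P^{(k-1)}$. We compare the diagrams
\[
\homega_{N,k}(x)=\int|x-t|\,d\htau_{N,k}(t),\qquad \omega_{N,k}(x)=\int|x-t|\,d\tau_{N,k}(t)
\]
by means of the quantities
\[
\Omega=\sup_{x\in\R}|\homega_{N,k}(x)-\omega_{N,k}(x)|,\quad
\xi=\sum_{j=1}^n(\tl_j-\eta_j),\quad
\eps=\sigma\sqrt{\frac{k(N-k)}{(N-1)(\beta N/2+1)}}.
\]
Here $\xi$ is the centered trace of the submatrix, and $\|\xi\|_{L^2}=\eps$ (Lemma \ref{lem:var}). Our main result says that, in $L^p$, the whole diagram deviates no more than the trace does, up to a constant. Put $c_\beta=2/\beta$ if $2/\beta\in\N$, and $c_\beta=\sqrt2\,\lceil2/\beta\rceil$ otherwise.

\begin{Thm}\label{main}
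For all $\beta>0$, $N\ge2$, $1\le k\le N-1$ and every deterministic $\Lambda$, the following hold.
\begin{enumerate}[\rm(i)]
\item For every $p\in[2,\infty)$,
\[
\|\xi\|_{L^p}\le\|\Omega\|_{L^p}\le(4+c_\beta)\|\xi\|_{L^p}.
\]
In particular, $\eps\le\|\Omega\|_{L^2}\le5\eps$ in the unitary case.
\item For every $x\in\R$ we have $0\le\omega_{N,k}(x)-\E[\homega_{N,k}(x)]\le c_\beta\eps$. The integral of this difference over $\R$ equals $\eps^2$.
\item For every real $f\in C^2(\R)$, with suprema taken over $[\lambda_1,\lambda_N]$,
\[
\E\left[\Big(\int f\,d\htau_{N,k}-\int f\,d\tau_{N,k}\Big)^2\right]\le\eps^2\|f'\|_\infty^2+\frac{\eps^4}4\|f''\|_\infty^2 .
\]
\end{enumerate}
\end{Thm}

For random spectra $\eps$ is a random variable. We write $\M_j$ for the $j$-th moment of a measure.

\begin{Cor}\label{cor:random}
Let $X_N$ be unitarily invariant hermitian random matrices, and let $k=k_N\in\{1,\dots,N-1\}$ be arbitrary.
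\begin{enumerate}[\rm(i)]
\item As $N\to\infty$, $\Omega\to0$ in probability if and only if $\eps\to0$ in probability. For $k=1$ the condition reads $\Var(\m_N)/N\to0$ in probability.
\item If $\sup_N\E[\M_{2r}(\m_N)]<\infty$ for all $r\in\N$, then for all $j\in\N$, $p\in[2,\infty)$ and $\gamma>0$,
\[
\|\M_j(\htau_{N,k})-\M_j(\tau_{N,k})\|_{L^p}=O\big(N^\gamma\sqrt{k/N}\big).
\]
\end{enumerate}
\end{Cor}

\begin{Rem}
\begin{enumerate}[\rm(i)]
\item Under the assumptions of \cite{FH21}, $\M_j(\tau_{N,1})\to\M_j(\tau)$ in $L^2$, because $\M_j(\tau_{N,1})$ is a fixed polynomial in the moments of $\m_N$. Their theorem therefore follows from the case $k=1$ of Corollary \ref{cor:random}(ii).
\item For $\beta=1,2,4$, concentration of measure on compact groups controls the deviation of one Lipschitz statistic from its mean. The main points of Theorem \ref{main} are the explicit centering and the supremum over $x$, with no logarithmic loss and no regularity of the spectrum.
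\item Gorin and Marcus \cite{GM} proved that $\tl_j\to\eta_j$ as $\beta\to\infty$ with $N$ fixed. Since $c_\beta\le\sqrt2$ for $\beta\ge2$, Theorem \ref{main} gives $\|\Omega\|_{L^2}=O(\sigma/\sqrt\beta)$ in this range, uniformly in $N$, $k$ and $\Lambda$.
\end{enumerate}
\end{Rem}

We next describe the shape of the error. If $\m$ has finite positive variance, there is a unique probability measure $\nu_\m$, called its cotransition measure, such that
\begin{equation}\label{eq:cotr}
1/G_\m(z)=z-\M_1(\m)-\Var(\m)\,G_{\nu_\m}(z);
\end{equation}
see \cite[Proposition 2.2]{Maa}. Let $\nu_{N,k}$ be the cotransition measure of the zero distribution of $P^{(k-1)}$, and let $F_{N,k}$ be its distribution function. This measure is carried by the points $\eta_j$.

\begin{Thm}\label{donsker}
Let $\beta=2$. For each $N$ take a deterministic spectrum with $\sigma>0$ and any $k=k_N\in\{1,\dots,N-1\}$. The following are equivalent as $N\to\infty$.
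\begin{enumerate}[\rm(a)]
\item $\sup_{x\in\R}\nu_{N,k}([x,x+\eps])\to0$.
\item The matrices $X_N$ can be coupled with standard Brownian motions $W_N$ so that, in probability,
\[
\sup_{x\in\R}\left|\frac{\homega_{N,k}(x)-\omega_{N,k}(x)}{\eps}-\big(2W_N(F_{N,k}(x))-W_N(1)\big)\right|\to0 .
\]
\end{enumerate}
In particular, suppose that $k=o(N)$, that $\m_N\to\m$ weakly with $\Var(\m_N)\to\Var(\m)\in(0,\infty)$, and that $\nu_\m$ has a continuous distribution function $F$. Then $\sqrt{N/k}\,(\homega_{N,k}-\omega_{N,k})$ converges in law in $C([-\infty,\infty])$ to $\sqrt{\Var(\m)}\,(2W\circ F-W(1))$, where $W$ is a standard Brownian motion.
\end{Thm}

The standard semicircle law is its own cotransition measure, and for $k=1$ the resulting covariance agrees with the GUE case of \cite{ES}. Wigner matrices that are not invariant are outside our setting.

Both theorems rest on the following result on $P_k(z)=\prod_j(z-\tl_j)$ and $Q_k(z)=\prod_j(z-\eta_j)$.

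\begin{Thm}\label{twopoint}
In the setting of Theorem \ref{main}, let $z=x+iy$ with $y>0$. Then
\begin{equation}\label{eq:twopoint}
\frac{\E[|P_k(z)|^2]}{|Q_k(z)|^2}\le
\begin{cases}
(1+\eps^2/y^2)^{2/\beta}&\text{if }2/\beta\in\N,\\
(1+2\eps^2/y^2)^{\lceil2/\beta\rceil}&\text{otherwise.}
\end{cases}
\end{equation}
If $\beta=2$ and $\sigma>0$, then for $z,\zeta\in\C\setminus\R$,
\begin{equation}\label{eq:exact}
\frac{\E[P_k(z)P_k(\zeta)]}{Q_k(z)Q_k(\zeta)}=1+\eps^2\int\frac{d\nu_{N,k}(t)}{(z-t)(\zeta-t)}.
\end{equation}
\end{Thm}

Formula \eqref{eq:exact} is of Christoffel--Darboux type; see \cite{ASW} for such averages in polynomial ensembles. For determinantal processes, the particles and the zeros of the average characteristic polynomial were compared through moments by Hardy \cite{Har}.

Theorem \ref{twopoint} bounds the mean diagram from one side. The other side comes from a convex order between the $\tl_j$ and the $\eta_j$, which we prove by revealing the eigenvalues one at a time. To control the fluctuation we show that the $\tl_j$ are positively associated, and follow the approach of Newman and Wright \cite{NW81,NW82} to maximal inequalities and invariance principles.

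Section \ref{sec2} collects the tools. Section \ref{sec3} proves Theorems \ref{twopoint}, \ref{main} and \ref{donsker}, in this order. Two facts about the trace $\xi$ are deferred to Appendix \ref{app}.

\section{Preliminaries}\label{sec2}

Throughout, $a=2/\beta$ and $s^2=\sigma^2/(N-1)$, so that
\begin{equation}\label{eq:eps}
\eps^2=\frac{akn}{N+a}\,s^2 .
\end{equation}
We write $t^{\underline j}=t(t-1)\cdots(t-j+1)$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. The letter $C$ denotes absolute constants.

\subsection{Real-rooted polynomials}

Let $R$ be a real polynomial of degree $m\ge1$ with only real zeros. We write $\Var(R)$ and $\nu_R$ for the variance and the cotransition measure of its zero distribution. Let $\bar e_l(R)$ be the $l$-th elementary symmetric function of the zeros divided by $\binom ml$. Comparing coefficients gives
\begin{equation}\label{eq:ebar}
\bar e_l(R')=\bar e_l(R)\quad(l<m),\qquad \Var(R)=(m-1)\big(\bar e_1(R)^2-\bar e_2(R)\big)\quad(m\ge2).
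\end{equation}
Hence the derivative of $P$ of degree $m$ has variance $(m-1)s^2$. Formula \eqref{eq:cotr} becomes
\begin{equation}\label{eq:RR}
\frac{mR(z)}{R'(z)}=z-\bar e_1(R)-\Var(R)\int\frac{d\nu_R(t)}{z-t},
\end{equation}
so $\nu_R$ is carried by zeros of $R'$. The last term is read as $0$ if $\Var(R)=0$.

The next lemma is a simple instance of the convexity properties of hyperbolic polynomials \cite{BGLS}. These have also been used in finite free probability \cite{GSS}.

\begin{Lem}\label{lem:pencil}
Let $S,R$ be real polynomials of degrees $d$ and $d-1$. Suppose that the zeros of $R$ are real and simple, and that $S-cR$ is real-rooted for every $c\in\R$. Then for convex $f\colon\R\to\R$ and $0\le l\le d-1$, the sum of $f$ over the zeros of $(S-cR)^{(l)}$ is a convex function of $c$.
\end{Lem}

\begin{proof}
By Rolle's theorem the hypotheses pass to derivatives, so we may take $l=0$. Rescaling $c$, we may take $S$ and $R$ monic. Write $S/R=z-b-\sum_jb_j/(z-t_j)$. This function takes no real value on the upper half-plane, so its imaginary part is positive there. Letting $z\to t_j$ shows that $b_j\ge0$.

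Consequently $S-cR$ is the characteristic polynomial of the symmetric matrix with diagonal $(b+c,t_1,\dots,t_{d-1})$, with entries $\sqrt{b_j}$ in the rest of the first row and column, and with zeros elsewhere. This matrix is affine in $c$, and $A\mapsto\Tr f(A)$ is convex on symmetric matrices.
\end{proof}

\subsection{The corners process}\label{sec:corners}

Put $P_0=P$. Given the monic polynomial $P_j$ of degree $m=N-j\ge2$, with zeros $\mu_1\le\dots\le\mu_m$, define
\begin{equation}\label{eq:chain}
P_{j+1}(z)=\sum_{i=1}^mw_i\frac{P_j(z)}{z-\mu_i}.
\end{equation}
Here $(w_1,\dots,w_m)$ is independent of the past and has the Dirichlet distribution with all parameters $\beta/2$. The zeros of $P_0,\dots,P_{N-1}$ form the $\beta$-corners process, and $\tl_1,\dots,\tl_n$ are the zeros of $P_k$.

By Cramer's rule, \eqref{eq:chain} is the characteristic polynomial of the compression of $\diag(\mu)$ to the hyperplane orthogonal to $(\sqrt{w_i})_i$. For $\beta=1,2,4$ the process has the law of the spectra of the nested principal submatrices of $X_N$; see \cite[Chapter 4]{For} and \cite{GM}.

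If the $\mu_i$ are distinct, the ordered zeros of $P_{j+1}$ have, given $P_j$, the Dixon--Anderson density \cite[Section 4.2]{For}
\begin{equation}\label{eq:DA}
\frac{\Gamma(m\beta/2)}{\Gamma(\beta/2)^m}\,\frac{\Delta(x)}{\Delta(\mu)^{\beta-1}}\prod_{i=1}^{m-1}|P_j(x_i)|^{\beta/2-1},\qquad x_i\in(\mu_i,\mu_{i+1}).
\end{equation}
For fixed Dirichlet vectors, the $\tl_j$ and $\eta_j$ are continuous in $\Lambda$ and lie in $[\lambda_1,\lambda_N]$. Whenever we use \eqref{eq:DA}, we may therefore assume that the $\lambda_i$ are distinct and then pass to the limit.

The Dirichlet weights satisfy
\begin{equation}\label{eq:dir}
\E[w_i]=\frac1m,\qquad \E[w_iw_l]=\frac{1+a\delta_{il}}{m(m+a)} .
\end{equation}
The first formula gives $\E[P_{j+1}\mid P_j]=P_j'/m$. Hence $\E[P_k]=Q_k$, as in \cite[Theorem 1.1]{GM}, and $\E[\xi]=0$.

\begin{Lem}\label{lem:var}
We have $\E[\xi^2]=\eps^2$.
\end{Lem}

\begin{proof}
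Translate so that $\sum\lambda_i=0$. Then $b_j=\bar e_1(P_j)$ is a martingale with $b_0=0$, and $\xi=nb_k$. Put $h_j=s^2+\E[b_j^2]$. For $m=N-j\ge2$, \eqref{eq:ebar} gives $\E[\bar e_2(P_j)]=-s^2$, and so $\E[\Var(P_j)]=(m-1)h_j$.

We have $(m-1)b_{j+1}=mb_j-\sum w_i\mu_i$. By \eqref{eq:dir}, its conditional variance is $a\Var(P_j)/(m+a)$. Thus
\[
h_{j+1}=h_j+\frac{a\,h_j}{(m+a)(m-1)}=\frac{m(m-1+a)}{(m-1)(m+a)}\,h_j .
\]
The product telescopes to $h_k=\frac{N(n+a)}{n(N+a)}s^2$, and $n^2(h_k-s^2)$ equals \eqref{eq:eps}.
\end{proof}

\subsection{Associated random variables}

A random vector $Y$ is associated if $f(Y)$ and $g(Y)$ have nonnegative covariance for all coordinatewise nondecreasing $f,g$ for which the covariance exists. We use three standard facts.
\begin{enumerate}
\item[(A1)] If $Y$ is associated, so are $-Y$ and every vector of nondecreasing functions of $Y$. Association is preserved under convergence in law \cite{EPW}.
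\item[(A2)] A density $\varphi$ on a product of intervals satisfying $\varphi(x\vee x')\varphi(x\wedge x')\ge\varphi(x)\varphi(x')$ defines an associated vector. This is the FKG inequality; see \cite{KR}.
\item[(A3)] Square integrable variables that are associated and uncorrelated are independent \cite{NW81}.
\end{enumerate}
The following form of Doob's inequality goes back to \cite{NW82}.

\begin{Lem}\label{lem:doob}
Let $(Y_1,\dots,Y_r)$ be bounded, centered and associated, and put $S_j=Y_1+\dots+Y_j$. Then for $1<p<\infty$,
\[
\big\|\max_j|S_j|\big\|_{L^p}\le\frac p{p-1}\|S_r\|_{L^p}.
\]
\end{Lem}

\begin{proof}
Put $S_j^*=\max(0,S_1,\dots,S_j)$. For $t>0$, splitting $S_r$ at the first index with $S_j\ge t$ gives
\[
S_r1_{\{S_r^*\ge t\}}\ge t1_{\{S_r^*\ge t\}}+\sum_{j=2}^rY_j1_{\{S^*_{j-1}\ge t\}}.
\]
By association, each term of the last sum has nonnegative mean. Hence $t\,\mathbb P[S_r^*\ge t]\le\E[S_r^+1_{\{S_r^*\ge t\}}]$. Integration against $pt^{p-2}dt$ and H\"older's inequality yield $\E[(S_r^*)^p]\le(\frac p{p-1})^p\E[(S_r^+)^p]$. Add to this the same inequality for $-Y$.
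\end{proof}

\section{Proof of the main results}\label{sec3}

\subsection{Proof of Theorem \ref{twopoint}}

On symmetric polynomials in $(z,\zeta)$ consider the operators
\[
\cL=\partial_z\partial_\zeta,\qquad \cB=\frac{1}{z-\zeta}(\partial_\zeta-\partial_z).
\]
In the coordinates $x=(z+\zeta)/2$ and $v=-(z-\zeta)^2/4$, they are $\cB=\partial_v$ and $\cL=\frac14\partial_x^2+v\partial_v^2+\frac12\partial_v$. Therefore
\begin{equation}\label{eq:comm}
\cL\cB^j=\cB^j\cL-j\cB^{j+1},\qquad j\ge0 .
\end{equation}
This gives $(\cL+a\cB)\cB^j=\cB^j\cL+(a-j)\cB^{j+1}$, and by induction
\begin{equation}\label{eq:binom}
(\cL+a\cB)^k=\sum_{j=0}^k\binom kj a^{\underline j}\,\cB^j\cL^{k-j}.
\end{equation}

Write $[R]=R(z)R(\zeta)$, so that $\cL[R]=[R']$. Let $R$ be real-rooted of degree $m$. For $J\subset\{1,\dots,m\}$, let $R_J$ be $R$ with the linear factors indexed by $J$ removed. A direct computation gives $\cB[R]=\sum_i[R_{\{i\}}]$, and hence
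\begin{equation}\label{eq:B1}
\cB^j[R]=j!\sum_{|J|=j}[R_J].
\end{equation}
On the other hand, $\cB[R]/[R']$ is the divided difference of $R/R'$. So \eqref{eq:RR} gives
\begin{equation}\label{eq:B2}
m\,\cB[R]=\left(1+\Var(R)\int\frac{d\nu_R(t)}{(z-t)(\zeta-t)}\right)\cL[R].
\end{equation}

By \eqref{eq:chain}, \eqref{eq:dir} and \eqref{eq:B1}, the conditional mean of $[P_{j+1}]$ given $P_j$ is $(\cL+a\cB)[P_j]/(m(m+a))$, where $m=N-j$. Thus
\begin{equation}\label{eq:K}
K_a:=\E[P_k(z)P_k(\zeta)]=\Big(\prod_{m=n+1}^N\frac{\cL+a\cB}{m(m+a)}\Big)[P].
\end{equation}
For $a=0$ the right-hand side is $K_0=[Q_k]$. With $A_j=\cB^j\cL^{k-j}[P]$, formula \eqref{eq:binom} shows that
\begin{equation}\label{eq:ratio}
\frac{K_a}{K_0}=\Big(\prod_{m=n+1}^N\frac m{m+a}\Big)\sum_{j=0}^k\binom kja^{\underline j}\,\frac{A_j}{A_0}.
\end{equation}

For $a=1$ this equals $\frac{n+1}{N+1}(1+kA_1/A_0)$. Applying \eqref{eq:B2} to $P^{(k-1)}$, which has degree $n+1$ and variance $ns^2$, we obtain \eqref{eq:exact}. It remains to prove \eqref{eq:twopoint}. In the inequalities below, all polynomials are evaluated at $z=x+iy$, $\zeta=\bar z$.

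\medskip\noindent
{\bf (i) $a\in\N$.} By \eqref{eq:B1} all $A_j$ are nonnegative. Fix $1\le j\le k$ and let $R=P^{(k-j)}$, of degree $n+j$. If $|J|=j-1$, then $R_J$ has degree $n+1$. Deleting points does not increase the sum of squared deviations from the mean, so
\[
\frac{\Var(R_J)}{y^2}\le u:=\frac{(n+j)(n+j-1)s^2}{(n+1)y^2}.
\]
By \eqref{eq:B2}, $(n+1)\cB[R_J]\le(1+u)\cL[R_J]$. Summing over $J$ and using \eqref{eq:B1} and \eqref{eq:comm}, we get
\[
(n+1)A_j\le(1+u)\,\cL\cB^{j-1}[R]=(1+u)\big(A_{j-1}-(j-1)A_j\big).
\]
It follows that
\[
(n+j)A_j\le\Big(1+\frac{(n+1)u}{n+j+(j-1)u}\Big)A_{j-1}\le\Big(1+\frac{(n+j-1)s^2}{y^2}\Big)A_{j-1}.
\]
Only indices $j\le a$ contribute to \eqref{eq:ratio}, and for them $n+j-1\le an$. With $h=ans^2/y^2$ we thus have $A_j/A_0\le(1+h)^jn!/(n+j)!$. Substitution in \eqref{eq:ratio} gives
\[
\frac{K_a}{K_0}\le\sum_{j=0}^a\frac{\binom kj\binom{n+a}{a-j}}{\binom{N+a}a}(1+h)^j
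=\sum_{l=0}^a\binom al\frac{k^{\underline l}}{(N+a)^{\underline l}}\,h^l\le\Big(1+\frac{kh}{N+a}\Big)^a .
\]
The equality is the formula for the factorial moments of the hypergeometric distribution. By \eqref{eq:eps}, $kh/(N+a)=\eps^2/y^2$, as required.

\medskip\noindent
{\bf (ii) General $a>0$.} Write
\[
\frac{\cL+a\cB}{m(m+a)}=\frac{\cL}{m^2}+t_m(a)\,\frac{m\cB-\cL}{m^2},\qquad t_m(a)=\frac a{m+a}.
\]
Let $\mathcal C_m$ be the convex cone generated by the $[R]$ with $R$ real-rooted of degree at most $m$, constants included. Both $\cL$ and $\cB$ map $\mathcal C_m$ into $\mathcal C_{m-1}$. So does $m\cB-\cL$, because for $1\le d=\deg R\le m$ formula \eqref{eq:B2} gives
\[
(m\cB-\cL)[R]=(m-d)\cB[R]+\Var(R)\int\frac{R'(z)}{z-t}\,\frac{R'(\zeta)}{\zeta-t}\,d\nu_R(t),
\]
and $\nu_R$ is carried by zeros of $R'$.

Elements of these cones are nonnegative at $(z,\bar z)$. Apply the factors of \eqref{eq:K} in the order $m=N,\dots,n+1$ and expand. We find that $K_a-K_0$ is a polynomial in the numbers $t_m(a)$ with no constant term, whose coefficients are nonnegative and independent of $a$.

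Write $\eps_a$ for $\eps$ to display its dependence on $a$. If $a\ge1/2$, then $K_a\le K_{\lceil a\rceil}$ and $\eps_{\lceil a\rceil}^2\le2\eps_a^2$, so part (i) gives the claim. If $a<1/2$, then $t_m(a)\le2a\,t_m(1)$ with $2a<1$, and hence
\[
K_a-K_0\le2a(K_1-K_0)\le2a\eps_1^2K_0/y^2\le2\eps_a^2K_0/y^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{main}}

We begin with the convex order.

\begin{Prop}\label{prop:convex}
For every convex $f\colon\R\to\R$ we have $\E\big[\sum_jf(\tl_j)\big]\ge\sum_jf(\eta_j)$.
\end{Prop}

\begin{proof}
Let $\Phi_l(S)$ denote the sum of $f$ over the zeros of $S^{(l)}$. Let $I_1<\dots<I_d$ be disjoint bounded open intervals, and let $\rho_j$ be a finite nonzero positive measure on $I_j$. Suppose that $(x_1,\dots,x_d)$ has law proportional to $\Delta(x)\prod_j\rho_j(dx_j)$, and put $T(z)=\prod_j(z-x_j)$. We claim that
\begin{equation}\label{eq:jensen}
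\E[\Phi_l(T)]\ge\Phi_l(\E[T]),\qquad 0\le l\le d-1 .
\end{equation}

The function $T(z)\Delta(x)=\Delta(x_1,\dots,x_d,z)$ is antisymmetric in $(x_j,z)$. Hence $S=\E[T]$ satisfies
\begin{equation}\label{eq:orth}
\int S\,d\rho_j=0
\end{equation}
for each $j$. This is Heine's formula for multiple orthogonal polynomials; see \cite{Kui}. Any real polynomial satisfying \eqref{eq:orth} has a zero in $I_j$.

Fix $i$, and impose only the $d-1$ conditions \eqref{eq:orth} with $j\ne i$. They have a nonzero solution of degree at most $d-1$. Every such solution has $d-1$ distinct real zeros, hence degree exactly $d-1$. These solutions are therefore the multiples of one monic polynomial $R$. For every $c\in\R$, the polynomial $S-cR$ has at least $d-1$ real zeros, so it is real-rooted.

Conditioning on $x_i$ replaces $\rho_i$ by $\delta_{x_i}$ and leaves the other measures unchanged. Thus the monic polynomial $\E[T\mid x_i]$ satisfies \eqref{eq:orth} for $j\ne i$. It follows that $\E[T\mid x_i]=S-c(x_i)R$, where $c(x_i)$ is bounded and centered. Lemma \ref{lem:pencil} and Jensen's inequality give
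\[
\E\big[\Phi_l(\E[T\mid x_i])\big]\ge\Phi_l(\E[T]).
\]
The conditional law given $x_1,\dots,x_{i-1}$ has the same form as the original law, with some $\rho_j$ replaced by point masses. Applying the last inequality to it for $i=1,\dots,d$ proves \eqref{eq:jensen}.

By \eqref{eq:DA}, inequality \eqref{eq:jensen} applies to $P_{j+1}$ given $P_j$. For $0\le j<k$ it yields
\[
\E[\Phi_{k-j-1}(P_{j+1})\mid P_j]\ge\Phi_{k-j-1}(P_j')=\Phi_{k-j}(P_j).
\]
Therefore $\E[\Phi_0(P_k)]\ge\Phi_k(P)$.
\end{proof}

It is known that the Vandermonde factor makes the ordered particles of a $\beta$-ensemble associated; see for example \cite[Lemma 2.3.1]{Gap}. The property also propagates along the corners process.

\begin{Prop}\label{prop:assoc}
The vector $(\tl_1,\dots,\tl_n)$ is associated.
\end{Prop}

\begin{proof}
For $u<u'$ and $t<t'$ we have
\[
(t-u)(t'-u')-(t-u')(t'-u)=(u'-u)(t'-t)>0.
\]
So each factor of \eqref{eq:DA}, and hence their product, satisfies the condition in (A2). The ordered vector $\Lambda_{j+1}$ of zeros of $P_{j+1}$ is thus associated given $\Lambda_j$.

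For fixed weights, $\Lambda_{j+1}$ is the spectrum of the compression of $\diag(\Lambda_j)$ to a fixed hyperplane. By the min-max principle it is a nondecreasing function of $\Lambda_j\in\R^{N-j}$. Hence, if $f,g$ are bounded and nondecreasing, so are $\bar f(\Lambda_j)=\E[f(\Lambda_{j+1})\mid\Lambda_j]$ and the analogous $\bar g$. By induction on $j$,
\[
\E[f(\Lambda_{j+1})g(\Lambda_{j+1})]\ge\E[\bar f(\Lambda_j)\bar g(\Lambda_j)]\ge\E[f(\Lambda_{j+1})]\,\E[g(\Lambda_{j+1})].\qedhere
\]
\end{proof}

Define
\[
\Theta(x)=\sum_{j=1}^n\big(\min(\tl_j,x)-\min(\eta_j,x)\big),\qquad V(x)=\omega_{N,k}(x)-\homega_{N,k}(x).
\]
The function $\Theta$ is continuous, vanishes for $x\le\lambda_1$ and equals $\xi$ for $x\ge\lambda_N$. Since $|x-t|=x+t-2\min(x,t)$, we have
\begin{equation}\label{eq:VTheta}
V=\xi-2\Theta,\qquad |\xi|\le\Omega,\qquad|\Theta|\le\Omega .
\end{equation}
For $f\in C^2$, integration by parts gives
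\begin{equation}\label{eq:ibp}
\sum_j\big(f(\tl_j)-f(\eta_j)\big)=\int f'\,d\Theta=f'(\lambda_N)\xi-\int_{\lambda_1}^{\lambda_N}f''(t)\Theta(t)\,dt .
\end{equation}
The identity $\int_0^\infty\log(1+t^2/y^2)\,dy=\pi|t|$ gives
\begin{equation}\label{eq:Vlog}
V(x)=\frac1\pi\int_0^\infty\log\frac{|P_k(x+iy)|^2}{|Q_k(x+iy)|^2}\,dy .
\end{equation}

Put $\bar\Theta=\Theta-\E[\Theta]$. For $x<x'$, the increment $\bar\Theta(x')-\bar\Theta(x)$ is a nondecreasing function of $(\tl_j)_j$. By Proposition \ref{prop:assoc} and (A1), the increments along any finite partition are associated. Lemma \ref{lem:doob} and refinement of the partition now give, for $-\infty\le u<v\le\infty$ and $1<p<\infty$,
\begin{equation}\label{eq:max}
\Big\|\sup_{u\le x\le v}|\bar\Theta(x)-\bar\Theta(u)|\Big\|_{L^p}\le\frac p{p-1}\|\bar\Theta(v)-\bar\Theta(u)\|_{L^p}.
\end{equation}
Summing the increments from the right gives the same bound for $\sup_{u\le x\le v}|\bar\Theta(v)-\bar\Theta(x)|$.

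\begin{proof}[Proof of Theorem \ref{main}]
We first prove (ii). Proposition \ref{prop:convex} with $f(t)=|x-t|$ gives $\E[V(x)]\ge0$. If $a\in\N$, then \eqref{eq:Vlog}, Jensen's inequality and Theorem \ref{twopoint} give
\[
\E[V(x)]\le\frac a\pi\int_0^\infty\log(1+\eps^2/y^2)\,dy=a\eps .
\]
For other $a$ the same argument gives $\sqrt2\lceil a\rceil\eps$.

The function $\E[V]=-2\E[\Theta]$ vanishes outside $[\lambda_1,\lambda_N]$. By \eqref{eq:ibp},
\begin{equation}\label{eq:bias}
\E\Big[\sum_j\big(f(\tl_j)-f(\eta_j)\big)\Big]=\frac12\int f''(t)\,\E[V(t)]\,dt .
\end{equation}
Take $f(t)=t^2$. Since $\E[P_k]=Q_k$, we have $\E[\sum_{i<j}\tl_i\tl_j]=\sum_{i<j}\eta_i\eta_j$. The left-hand side of \eqref{eq:bias} is therefore $\E[(\sum\tl_j)^2]-(\sum\eta_j)^2=\eps^2$. This proves (ii).

The lower bound in (i) follows from \eqref{eq:VTheta}. For the upper bound, write $V=\E[V]+(\xi-\bar\Theta)-\bar\Theta$. Part (ii) and both forms of \eqref{eq:max} on the whole line give
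\[
\|\Omega\|_{L^p}\le c_\beta\eps+\frac{2p}{p-1}\|\xi\|_{L^p}\le(c_\beta+4)\|\xi\|_{L^p},\qquad p\ge2 .
\]

For (iii), the two variables $\|f'\|_\infty\xi\pm\sum_jf(\tl_j)$ are nondecreasing functions of $(\tl_j)_j\in[\lambda_1,\lambda_N]^n$. Their covariance is nonnegative, which says that $\sum_jf(\tl_j)$ has variance at most $\|f'\|_\infty^2\eps^2$. By (ii), the bias \eqref{eq:bias} is at most $\|f''\|_\infty\eps^2/2$ in absolute value.
\end{proof}

For $\beta=2$, Theorem \ref{main}(i) and Proposition \ref{prop:borell} imply
\begin{equation}\label{eq:subexp}
\|\Omega\|_{L^p}\le Cp\,\eps,\qquad p\ge2 .
\end{equation}
Hence, if $\eps>0$, then $\E[e^{c\Omega/\eps}]\le2$ for an absolute constant $c>0$.

\begin{proof}[Proof of Corollary \ref{cor:random}]
Condition on the spectrum. Chebyshev's inequality gives $\mathbb P[\Omega>t\mid\Lambda]\le\min(1,25\eps^2/t^2)$. The Paley--Zygmund inequality for $\xi^2$ and Proposition \ref{prop:borell} give $\mathbb P[\Omega\ge\eps/2\mid\Lambda]\ge1/C$. These two bounds prove (i).

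By \eqref{eq:ibp}, $|\M_j(\htau_{N,k})-\M_j(\tau_{N,k})|\le3j\|X_N\|^{j-1}\Omega$. Since $\eps\le\|X_N\|\sqrt{k/N}$, the conditional $L^p$ norm of this quantity is at most $Cjp\|X_N\|^j\sqrt{k/N}$ by \eqref{eq:subexp}. Finally, $\E[\|X_N\|^{2r}]\le N\E[\M_{2r}(\m_N)]=O(N)$ for every $r$. Taking $r$ large proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{donsker}}

Conditions (a) and (b) are invariant under dilations of the spectrum, so for their equivalence we assume $\eps=1$. Write $\nu=\nu_{N,k}$ and $\delta=\sup_x\nu([x,x+1])$. By \eqref{eq:VTheta}, and by letting $x\to\infty$, the convergence in (b) is equivalent to
\begin{equation}\label{eq:b}
\sup_x|\Theta(x)-W_N(F_{N,k}(x))|\to0\quad\text{in probability}.
\end{equation}

For $z=x+iy$ with $y>0$, put
\[
\ell(z)=\sum_j\big(\log(z-\tl_j)-\log(z-\eta_j)\big),\qquad Z(z)=e^{\ell(z)}-1=\frac{P_k(z)}{Q_k(z)}-1 .
\]
By \eqref{eq:ibp} and \eqref{eq:VTheta},
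\begin{equation}\label{eq:ell}
\ell(z)=\int_\R\frac{\Theta(t)}{(z-t)^2}\,dt=-\frac12\int_\R\frac{V(t)}{(z-t)^2}\,dt,\qquad|\ell(z)|\le\frac{\pi\Omega}y .
\end{equation}
The variable $Z(z)$ is centered, and \eqref{eq:exact} gives
\begin{equation}\label{eq:Z2}
\E[|Z(z)|^2]=\int\frac{d\nu(t)}{|z-t|^2}\le\frac1{y^2}.
\end{equation}

\medskip\noindent
{\bf (i) The covariance under (a).} We show that, uniformly in $x$ and $x'$,
\begin{equation}\label{eq:cov}
\E[\Theta(x)]=o(1),\qquad\E[\Theta(x)\Theta(x')]=F_{N,k}(\min(x,x'))+o(1).
\end{equation}
All estimates in this step are uniform in $x,x'$. We linearize \eqref{eq:Vlog} by setting
\[
H_h(x)=\frac2\pi\int_h^\infty\re Z(x+iy)\,dy,\qquad h>0 .
\]
For fixed $N$ the integrand is $O(y^{-2})$ as $y\to\infty$, uniformly in the sample. So $H_h(x)$ is well defined and centered. Apply \eqref{eq:exact} to $z,\zeta$ and their conjugates and integrate. This gives
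\begin{equation}\label{eq:iso}
\E[H_h(x)H_{h'}(x')]=\int g_h(x-t)g_{h'}(x'-t)\,d\nu(t),\qquad g_h(u)=\frac2\pi\arctan\frac uh .
\end{equation}

Put $y_0=\delta^{1/4}\to0$ and $y_1=\delta^{-1/2}\to\infty$. Cutting $\R$ into unit intervals shows that
\begin{equation}\label{eq:small}
\int\frac{y^2\,d\nu(t)}{y^2+(x-t)^2}\le C\delta(1+y)\le C\sqrt\delta,\qquad 0<y\le y_1 .
\end{equation}
With the convention $\sgn0=1$, we have $|g_h(u)-\sgn u|^2\le2h^2/(h^2+u^2)$. Thus $g_h(x-\cdot)-\sgn(x-\cdot)$ tends to $0$ in $L^2(\nu)$ for both $h=y_0$ and $h=y_1$. By \eqref{eq:iso},
\begin{equation}\label{eq:s1}
\|H_{y_0}(x)-H_{y_1}(x)\|_{L^2}\to0 .
\end{equation}

Next, use $\log|1+Z|\le\re Z+|Z|^2/2$ for $y\ge y_0$ in \eqref{eq:Vlog}. We obtain
\[
V(x)-H_{y_0}(x)\le\mathcal R:=\frac2\pi\int_0^{y_0}\log\big(1+|Z(x+iy)|\big)\,dy+\frac1\pi\int_{y_0}^\infty|Z(x+iy)|^2\,dy .
\]
By Jensen's inequality, \eqref{eq:Z2} and \eqref{eq:small},
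\[
\E[\mathcal R]\le\int_0^{y_0}\log(1+1/y)\,dy+\frac{C\sqrt\delta}{y_0}+\frac1{y_1}\to0 .
\]
The variable $V(x)-H_{y_0}(x)$ has nonnegative mean by Theorem \ref{main}(ii). Its $L^1$ norm is therefore at most twice the mean of its positive part, and
\begin{equation}\label{eq:s2}
\|V(x)-H_{y_0}(x)\|_{L^1}\le2\E[\mathcal R]\to0 .
\end{equation}

To pass from $L^1$ to $L^2$, consider
\[
\widetilde V(x)=\frac2\pi\int_{y_1}^\infty\re\ell(x+iy)\,dy=\frac1\pi\int_\R\frac{y_1V(t)}{(x-t)^2+y_1^2}\,dt .
\]
The second equality follows from \eqref{eq:ell} and $\re(u+iy)^{-2}=\partial_y\big(y/(u^2+y^2)\big)$. The boundary term at $y=\infty$ vanishes because $V(-\infty)+V(\infty)=0$. In particular, $|\widetilde V|\le\Omega$.

The inequality $|Z-\ell|\le|\ell|^2e^{|\ell|}/2$ and \eqref{eq:ell} give
\[
|H_{y_1}(x)-\widetilde V(x)|\le\pi y_1^{-1}\Omega^2e^{\pi\Omega/y_1}.
\]
The right-hand side tends to $0$ in $L^2$ by \eqref{eq:subexp}. Together with \eqref{eq:s1} and \eqref{eq:s2}, this shows that $V(x)-\widetilde V(x)\to0$ in $L^1$. This difference is dominated by $2\Omega$, so it is bounded in $L^4$ and tends to $0$ in $L^2$ as well.

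We conclude that $\|V(x)-H_{y_1}(x)\|_{L^2}\to0$. By \eqref{eq:iso},
\[
\E[V(x)]=o(1),\qquad\E[V(x)V(x')]=\int\sgn(x-t)\sgn(x'-t)\,d\nu(t)+o(1).
\]
Since $2\Theta(x)=V(x_*)-V(x)$ for any $x_*<\lambda_1$, this proves \eqref{eq:cov}.

\medskip\noindent
{\bf (ii) (a) implies (b).} Fix $r\in\N$. The atoms of $\nu$ have mass at most $\delta$. For large $N$ we can therefore choose $-\infty=x_0<x_1<\dots<x_r=\infty$ with $|F_{N,k}(x_i)-i/r|\le\delta$.

The increments $Y_i=\bar\Theta(x_i)-\bar\Theta(x_{i-1})$ are centered and associated. By \eqref{eq:subexp}, each of their moments is bounded in $N$. Any subsequential limit of $(Y_1,\dots,Y_r)$ is associated by (A1), and its covariance matrix is $r^{-1}$ times the identity by \eqref{eq:cov}. Its coordinates are thus independent by (A3).

The sum of these coordinates is standard normal, because $\sum_iY_i=\xi$ and Proposition \ref{prop:clt} applies. By Cram\'er's decomposition theorem, each coordinate is normal. Hence $(Y_1,\dots,Y_r)$ converges, in law and in moments, to a vector of independent $N(0,1/r)$ variables. Inequality \eqref{eq:max} with $p=4$ now gives
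\[
\limsup_{N\to\infty}\E\Big[\max_{i}\sup_{x_{i-1}\le x\le x_i}|\bar\Theta(x)-\bar\Theta(x_{i-1})|^4\Big]\le\Big(\frac43\Big)^4\frac3r .
\]

By Skorokhod's representation theorem and conditioning, we can couple $X_N$ with a Brownian motion $W_N$ so that $\max_i|\bar\Theta(x_i)-W_N(i/r)|\to0$ in probability. On $[x_{i-1},x_i]$ we have $|F_{N,k}-(i-1)/r|\le1/r+\delta$. Combine the last display, \eqref{eq:cov} and the uniform continuity of Brownian paths. For every $\gamma>0$ these couplings satisfy
\[
\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb P\Big[\sup_x|\Theta(x)-W_N(F_{N,k}(x))|>\gamma\Big]=0 .
\]
Letting $r=r_N$ grow slowly enough proves \eqref{eq:b}.

\medskip\noindent
{\bf (iii) (b) implies (a).} Suppose that \eqref{eq:b} holds and that $\delta$ does not tend to $0$. After translating the spectra and passing to a subsequence, $\nu$ converges vaguely to a nonzero finite measure $\nu_\infty$.

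Fix $y>0$ and put $\Gamma_N=\int_\R W_N(F_{N,k}(t))(iy-t)^{-2}\,dt$. Its real and imaginary parts are jointly Gaussian and centered. By Fubini's theorem,
\[
\E[\Gamma_N^2]=\int\frac{d\nu(t)}{(iy-t)^2},\qquad\E[|\Gamma_N|^2]=\int\frac{d\nu(t)}{|iy-t|^2}\le\frac1{y^2}.
\]
By \eqref{eq:b} and \eqref{eq:ell}, $e^{\ell(iy)}-e^{\Gamma_N}\to0$ in probability. Both terms are bounded in $L^2$, the first by \eqref{eq:Z2}, so the difference of their means tends to $0$. Since $\E[e^{\ell(iy)}]=1$, we obtain
\[
\exp\Big(\frac12\int\frac{d\nu_\infty(t)}{(iy-t)^2}\Big)=1,\qquad y>0 .
\]
As $y\to\infty$, the left-hand side is $1-\nu_\infty(\R)/(2y^2)+o(y^{-2})$. This is a contradiction.

\medskip\noindent
{\bf (iv) The last assertion.} We return to the original scale. By interlacing and $k=o(N)$, the zero distribution of $P^{(k-1)}$ converges weakly to $\m$. Its variance $n\sigma^2/(N-1)$ tends to $\Var(\m)$. Weak convergence with bounded variances implies that the means converge too.

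By \eqref{eq:cotr}, $\nu_{N,k}\to\nu_\m$ weakly. As $F$ is continuous, $F_{N,k}\to F$ uniformly. Moreover $\eps\sim\sqrt{\Var(\m)k/N}\to0$. Hence (a) holds, and (b) gives the stated convergence. \qed

\appendix
\section{Appendix}\label{app}

We prove the two facts about $\xi$ used above. In both, $\beta=2$ and the spectrum is deterministic.

\begin{Prop}\label{prop:borell}
For all $p\ge2$ we have $\|\xi\|_{L^p}\le Cp\,\eps$.
\end{Prop}

\begin{proof}
We may assume that the $\lambda_i$ are distinct. For $\beta=2$, the product of the densities \eqref{eq:DA} over all levels telescopes to a constant. The corners process is therefore uniform on the convex polytope of interlacing arrays, as observed in \cite{Bar}. The variable $\xi$ is an affine function on this polytope. Borell's lemma \cite[Theorem 2.4.6]{BGVV} states that the $L^p$ norm of a seminorm under a log-concave probability measure is at most $Cp$ times its $L^2$ norm. After a translation it applies to $|\xi|$.
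\end{proof}

\begin{Prop}\label{prop:clt}
If $\sigma>0$ and the largest mass of an atom of $\nu_{N,k}$ tends to $0$ as $N\to\infty$, then $\xi/\eps$ converges in law to $N(0,1)$.
\end{Prop}

\begin{proof}
Normalize so that $\sum\lambda_i=0$ and $\sum\lambda_i^2=1$, and put $A=\diag(\Lambda)$. Let $\Pi$ be the projection onto the first $n$ coordinates, and put $B=(\Pi-\frac nNI)/\sqrt{kn/N}$. Both $A$ and $B$ are traceless, $\Tr A^2=\Tr B^2=1$, and $\xi/\eps=\sqrt{N^2-1}\,\Tr(BUAU^*)$.

For fixed $q\le N$, Weingarten calculus \cite{CS} gives
\[
\E[\Tr(BUAU^*)^q]=\sum_{\pi,\pi'\in\mathfrak S_q}\Tr_\pi[A]\Tr_{\pi'}[B]\Wg(\pi^{-1}\pi',N).
\]
Here $\Tr_\pi[A]$ is the product of $\Tr A^l$ over the cycle lengths $l$ of $\pi$. The Weingarten function equals $N^{-q}(1+O(N^{-2}))$ at the identity and is $O(N^{-q-1})$ elsewhere.

All the traces have modulus at most $1$, so only the terms with $\pi=\pi'$ survive in the limit. Such a product of traces is $0$ if $\pi$ has a fixed point, and it is $1$ if $\pi$ is a pairing. Otherwise $\pi$ has a cycle of length at least $3$, and the product has modulus at most $\|A\|\|B\|$. By the method of moments, it suffices to show that $\|A\|\|B\|\to0$.

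Since $\nu_{N,k}$ has at most $n$ atoms, $n\to\infty$. Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant. In the first case, $\|B\|^2\le N/(kn)=1/k+1/n\to0$.

In the second case, let $\mu_1,\dots,\mu_{n+1}$ be the zeros of $P^{(k-1)}$. By \eqref{eq:ebar}, their $l$-th elementary symmetric function is that of $\Lambda$ multiplied by $(n+1)^{\underline l}/N^{\underline l}$, and this factor tends to $1$. Newton's identities give
\[
\sum\mu_i=0,\qquad\sum\mu_i^2=1+o(1),\qquad\sum\mu_i^4=\sum\lambda_i^4+o(1).
\]
Expanding \eqref{eq:RR} at infinity, we find
\[
\M_2(\nu_{N,k})=\frac{\sum\mu_i^4}{\sum\mu_i^2}-\frac{\sum\mu_i^2}{n+1}=\sum\lambda_i^4+o(1).
\]
On the other hand, $\sum\eta_j^2=n(n-1)s^2\le1$. So $\M_2(\nu_{N,k})$ is at most the largest mass of an atom of $\nu_{N,k}$. Therefore $\|A\|^4\le\sum\lambda_i^4\to0$.
\end{proof}

\end{document}
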